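\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem*{main-result*}{Main result}

\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ed}{\mathsf{e}}
\newcommand{\ket}[1]{|#1\rangle}

\title{Quantum expanders from arbitrary classical expanders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Write the adjacency matrix of a $d$-regular graph on $n$ vertices as a sum of $d$ permutation matrices, give each non-zero entry a random sign, and use the resulting unitaries as Kraus operators. We prove that, for every fixed $d\geq 3$ and large $n$, this turns any classical expander, with high probability, into a quantum expander of the same degree and dimension. The second singular value is even preserved up to a factor $1+\eps$ if $d$ is large in terms of $\eps$ alone, or if the graph has few short cycles, as near-Ramanujan graphs always do. Suitable signs can be found deterministically. This gives a construction, in time polynomial in the dimension, of near-Ramanujan quantum expanders of every fixed degree $d\geq 3$ in every large dimension.
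\end{abstract}

\maketitle

\section{Introduction}

\subsection{Quantum channels and random walks} \hfill\vspace{0.1cm}

Let $\mathcal M_n(\C)$ be the space of complex $n\times n$ matrices, with the Hilbert--Schmidt inner product. A quantum channel on $\mathcal M_n(\C)$ is a map $X\mapsto\sum_sK_sXK_s^*$ whose Kraus operators $K_s$ satisfy $\sum_sK_s^*K_s=I$. All channels in this paper have the form
\begin{equation} \label{eq:Phi}
\Phi:X\in\mathcal M_n(\C)\mapsto\frac1d\sum_{s=1}^dU_sXU_s^*\in\mathcal M_n(\C),
\end{equation}
with $U_1,\ldots,U_d$ unitary. We call $d$ the degree and $n$ the dimension. Such a channel fixes the state of maximal entropy $I/n$, and it has the same singular values as the matrix $M_\Phi=\frac1d\sum_sU_s\otimes\overline{U_s}$. The largest one is $1$. The second one, $s_2(\Phi)$, is the norm of $\Phi$ on traceless matrices, so it also bounds the modulus of every non-trivial eigenvalue.

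The classical counterpart of $\Phi$ is the random walk on a $d$-regular graph with vertex set $[n]=\{1,\ldots,n\}$. The graph may be directed, and may have loops and multiple edges. By K\H{o}nig's theorem, its transition matrix can be written as
\begin{equation} \label{eq:A}
A=\frac1d\sum_{s=1}^dP_s,\qquad P_s\ket{i}=\ket{\pi_s(i)},
\end{equation}
for some permutations $\pi_1,\ldots,\pi_d$ of $[n]$. Here $s_2(A)$ is the norm of $A$ on vectors with sum zero.

\subsection{Expanders and signed permutations} \hfill\vspace{0.1cm}

A family of graphs, or of channels, with $d$ fixed and $n\to\infty$ is an expander if its second singular value stays bounded away from $1$. In both cases this value is at least $\rho_d-o(1)$, where
\[ \rho_d=\frac{2\sqrt{d-1}}{d}. \]
For graphs this is the Alon--Boppana bound \cite{Nil}. For channels of the form \eqref{eq:Phi}, see \cite{Has2,Pis}. An expander is called Ramanujan if $s_2\leq\rho_d$, and near-Ramanujan if $s_2\leq(1+\eps)\rho_d$ for a prescribed small $\eps$.

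Classical expanders are much better understood than quantum ones, so one would like to convert the former into the latter. The choice $U_s=P_s$ fails, because the all-ones matrix is then a second fixed point. The simplest remedy is to insert signs:
\begin{equation} \label{eq:U}
U_s\ket{i}=\xi_{s,i}\ket{\pi_s(i)},\qquad \xi_{s,i}\in\{-1,1\}.
\end{equation}
Whatever the signs, $\Phi$ acts on diagonal matrices as $A$ does, so $s_2(\Phi)\geq s_2(A)$. The question is whether the $nd$ signs can make $\Phi$ contract the remaining $n^2-n$ dimensions as well, and at the same rate.

\subsection{Earlier constructions and our contribution} \hfill\vspace{0.1cm}

Our starting point is the work of Lancien and Youssef \cite{LY}. Given a $d$-regular graph with $s_2(A)=O(1/\sqrt d)$, they take $d$ independent random matrices supported on its edges and renormalize them into a channel with $s_2(\Phi)=O(1/\sqrt d)$. They present this as a step towards derandomizing optimal quantum expanders. Their proof uses matrix concentration inequalities and requires $d\geq(\log n)^{12}$. The construction from unitary designs in \cite{Lan} also needs a degree that grows with $n$.

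In constant degree, the known conversions need more than expansion of the graph. The model \eqref{eq:U} is due to Hastings \cite{Has1}, who gave numerical evidence for a gap when both the signs and the permutations are random. Hastings and Harrow \cite{HH} proved a gap in that case. They also gave a conversion, using one more Kraus operator and losing a constant factor in the gap, for permutations that expand on \emph{pairs} of points. This hypothesis is much stronger than expansion: for a Cayley graph, the action on pairs has at least $n-1$ orbits. Harrow \cite{Har} obtained a conversion with no loss for Cayley graphs, by passing to irreducible representations. For other constructions modelled on particular classical ones, see \cite{BST,GE}.

The value $\rho_d$ is asymptotically attained by Haar unitaries \cite{Has2,Pis}, and by uniformly random permutation matrices restricted to vectors with sum zero \cite{BC}. The deterministic constructions that attain it come from number theory and exist in special degrees. Recent ones with efficient circuits are due to Iyer, Jain, Jordan and Somma \cite{IJJS} and to Jain \cite{Jai}, who asks for Ramanujan quantum expanders of all degrees and in all large dimensions. The amplification method of \cite{JMRW} gives $s_2(\Phi)\leq d^{-1/2+o(1)}$.

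We show that the model \eqref{eq:U} works for every classical expander, and for every way of decomposing it into permutations. Compared with \cite{LY}, the edges of the graph are shared out among the Kraus operators instead of being used by each of them. No renormalization is then needed.

\begin{main-result*}[Informal]
Fix $d\geq3$ and $\eps,\gamma>0$, and let $n$ be large. Let $\pi_1,\ldots,\pi_d$ be arbitrary permutations of $[n]$, and define $A$ and $\Phi$ by \eqref{eq:Phi}--\eqref{eq:U}, with independent uniform signs.
\begin{enumerate}
\item If $s_2(A)\leq1-\gamma$, then $s_2(\Phi)\leq1-c_\gamma$ with high probability, where $c_\gamma>0$ depends only on $\gamma$.
\item If $d\geq d_0(\eps)$, or if the underlying graph has few short cycles, then with high probability
\[ s_2(A)\leq s_2(\Phi)\leq(1+\eps)\,s_2(A). \]
The condition on cycles is automatic when $s_2(A)$ is close enough to $\rho_d$.
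\item For all permutations, the bound $(1+\eps)s_2(A)$ can be reached in degree $d$ after adding a number of qubits that depends only on $d$ and $\eps$.
\item Signs as in (1) and (2) can be found deterministically in time $n^{O(1)}$. In particular, a channel of degree $d$ and dimension $n$ with $s_2(\Phi)\leq(1+\eps)\rho_d$ can be constructed in time $n^{O(1)}$.
\end{enumerate}
\end{main-result*}

The precise statements are Theorems \ref{th:channel}, \ref{th:qubits} and \ref{th:explicit}. They also cover self-adjoint channels of even degree. Theorem \ref{th:tensor} extends (2) to tensor powers.

Off the diagonal, $\Phi$ describes two particles that move on the graph under the same instructions and multiply the signs of the edges they cross. With one particle, this is the random $2$-lift of Bilu and Linial \cite{BL}. For that problem, a bound of order $s_2(A)$ is proved in \cite{ACKM}, and a sharp bound is proved in \cite{MOP} when no ball of some radius $r\gg(\log\log n)^2$ contains two cycles. Two particles bring a new difficulty, since each can cancel the signs collected by the other.

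We use the trace method, but we do not count the closed walks that contribute to the trace. We assume that there are too many of them and pick one at random. Expansion of the graph then implies that this walk almost never comes back to a vertex after a long time. That step is a convexity argument, of the kind used to count degenerate closed walks in extremal graph theory \cite{Jan,KLLT}. Expansion is also used to control the returns of random closed walks in \cite{AGV}. It follows that signs have to cancel within a bounded time, and the rest of the proof shows that two particles cannot arrange this often enough.

\subsection{Plan of the paper and notation} \hfill\vspace{0.1cm}

Section \ref{sec:technical} proves two moment estimates for tensor powers of signed permutations. Section \ref{sec:application} deduces the results on channels, and Section \ref{sec:conclusion} lists what remains open.

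We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_p$ for the Schatten $p$-norm and $\|\cdot\|_\infty$ for the operator norm. Intervals $[a,b]$ of times consist of integers, and logarithms are natural. Loops and double edges count as cycles.

\section{Moment estimates for tensor powers of signed permutations} \label{sec:technical}

\subsection{The random matrix model} \label{sec:model} \hfill\vspace{0.1cm}

Let $d\geq3$, and let $\pi_1,\ldots,\pi_d$ be deterministic permutations of $[n]$. We treat two models together. Each has an underlying $d$-regular multigraph $G$, whose vertex set $V$ consists of one or two \emph{sides} of size $n$. The edges of $G$ are pairs $(s,i)$, and they carry independent uniform signs $\xi_{s,i}$. The edge $(s,i)$ has \emph{colour} $s$.
\begin{itemize}
\item[(D)] In the \emph{directed model}, every $U_s$ is given by \eqref{eq:U}. Here $V=[n]\times\{0,1\}$, and for $1\leq s\leq d$ the edge $(s,i)$ has tail $(i,0)$ and head $(\pi_s(i),1)$.
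\item[(S)] In the \emph{self-adjoint model}, $d$ is even and $\pi_{s+d/2}=\pi_s^{-1}$ for $s\leq d/2$. For such $s$, the matrix $U_s$ is given by \eqref{eq:U} and $U_{s+d/2}=U_s^*$. Here $V=[n]$, and for $s\leq d/2$ the edge $(s,i)$ has tail $i$ and head $\pi_s(i)$.
\end{itemize}
Distances and cycles in $G$ ignore orientations. With $A$ as in \eqref{eq:A}, set
\[ \lambda=\max\left(s_2(A),\rho_d\right),\qquad\text{so that}\quad d^{-1/2}\leq\lambda\leq1. \]
For $k\geq1$, let $Y_k$ be the restriction of $\frac1d\sum_sU_s^{\otimes k}$ to the span of the vectors $\ket{i_1}\otimes\cdots\otimes\ket{i_k}$ with $i_1,\ldots,i_k$ distinct. Channels correspond to $k=2$.

Our first estimate requires nothing but expansion.

\begin{theorem} \label{th:gap}
For every $\gamma\in(0,1)$ there is $c\in(0,1]$ with the following property. For every $d\geq3$ there is $C=C(d,\gamma)$ such that, in either model, if $s_2(A)\leq1-\gamma$ and $p$ is an even integer with $C\leq p\leq n^{1/C}$, then
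\[ \E\|Y_2\|_p^p\leq n^2e^{-cp}. \]
\end{theorem}

The second estimate is sharp. Given $k\geq1$ and $\eps\in(0,1]$, set
\begin{equation} \label{eq:L}
L=2\left\lceil\frac7\eps\log\frac{2k}\eps\right\rceil .
\end{equation}
Call a vertex \emph{$r$-cyclic} if the subgraph of $G$ induced on the ball of radius $r$ around it is not a tree. We will need only one of the following two assumptions.

\begin{assumption} \label{a:degree}
The degree satisfies $d\geq(3L)^6$.
\end{assumption}

\begin{assumption} \label{a:cycles}
At most $d^{-L/2}n$ vertices of $G$ are $4kL$-cyclic.
\end{assumption}

Assumption \ref{a:degree} involves neither $n$ nor the permutations. Assumption \ref{a:cycles} holds in the following two situations, where $d,k,\eps$ are fixed.

\begin{example}[Graphs with few short cycles] \label{ex:girth}
An $r$-cyclic vertex is within distance $r$ of a cycle of length at most $2r+1$. Hence Assumption \ref{a:cycles} holds if the number of cycles of length at most $8kL+1$ is less than a small enough constant times $n$.
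\end{example}

\begin{example}[Near-Ramanujan graphs] \label{ex:ramanujan}
By a theorem of Ab\'ert, Glasner and Vir\'ag \cite[Theorem 1]{AGV}, if $s_2(A)<1$ and $n\geq d^7$, the number of cycles of length $j$ in $G$ is at most
\[ C_{d,j}\,n\left(s_2(A)-\rho_d+C_d\frac{\log\log n}{\log n}\right), \]
with constants depending only on their subscripts. By Example \ref{ex:girth}, there is therefore $\eta=\eta(d,k,\eps)>0$ such that Assumption \ref{a:cycles} holds whenever $s_2(A)\leq\rho_d+\eta$ and $n$ is large enough.
\end{example}

\begin{theorem} \label{th:sharp}
Let $k\geq1$ and $\eps\in(0,1]$, let $L$ be given by \eqref{eq:L}, and let $p\geq8kL$ be an even integer such that
\begin{equation} \label{eq:size}
\log n\geq\left(L+\eps^{-1}\log p\right)\log d.
\end{equation}
If $k\geq2$, suppose that Assumption \ref{a:degree} or Assumption \ref{a:cycles} holds. Then, in either model,
\[ \E\|Y_k\|_p^p\leq n^k\left(e^\eps\lambda\right)^p. \]
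\end{theorem}

\subsection{Random closed walks and their returns} \label{sec:walks} \hfill\vspace{0.1cm}

In this subsection $\eps\in(0,1]$, while $L\geq2$ and $p\geq8kL$ are any even integers satisfying \eqref{eq:size}.

Each \emph{label} $s\in[d]$ moves a vertex $v$ to a vertex $sv$ along an edge $\ed(s,v)$. In model (D), it follows the edge of colour $s$ at $v$, and we set $\bar s=s$. In model (S), for $s\leq d/2$, the label $s$ follows the outgoing edge of colour $s$ and the label $s+d/2$ follows the incoming one backwards. There, $s\mapsto\bar s$ exchanges these two labels. In both models $\bar s$ undoes the move $s$ along the same edge. Let $B$ be the transition matrix of a uniformly random move on $V$. It is symmetric, it acts isometrically on the functions that are constant on each side, and it has norm $s_2(A)$ on their orthogonal complement.

A \emph{configuration} is a tuple $x=(x^1,\ldots,x^k)$ of distinct vertices on a common side, which we view as the positions of $k$ particles. Let $\Omega$ be the set of configurations. A label moves all the particles at once. They then cross $k$ \emph{distinct} edges of one colour, either all from tail to head or all from head to tail. On $\C^\Omega$, define
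\[ W_s\ket{x}=\Big(\prod_{r=1}^k\xi_{\ed(s,x^r)}\Big)\ket{sx},\qquad H=\frac1d\sum_{s=1}^dW_s,\qquad \mu=\left(\frac{\E\tr H^p}{|\Omega|}\right)^{1/p}. \]
The $W_s$ are unitary and $W_s^*=W_{\bar s}$, so $H$ is self-adjoint. In model (S) we have $H=Y_k$, and in model (D) we have $H=\left(\begin{smallmatrix}0&Y_k^*\\Y_k&0\end{smallmatrix}\right)$. In both cases
\[ \E\|Y_k\|_p^p=n(n-1)\cdots(n-k+1)\,\mu^p\leq n^k\mu^p, \]
so it suffices to bound $\mu$. By Jensen's inequality,
\begin{equation} \label{eq:jensen}
\E\tr|H|^{p-a}\leq|\Omega|\,\mu^{p-a}=\mu^{-a}\,\E\tr H^p\qquad\text{for }0\leq a\leq p.
\end{equation}

A \emph{walk} of length $T$ consists of $x_0\in\Omega$ and labels $\sigma_1,\ldots,\sigma_T$. Its configuration at time $t$ is $x_t=\sigma_tx_{t-1}$, and its step $t$ \emph{uses} the $k$ edges $\ed(\sigma_t,x_{t-1}^r)$. An edge is \emph{odd} for the walk if it is used an odd number of times, by all particles together. Let $\mathcal W$ be the set of walks of length $p$ with $x_p=x_0$ and no odd edge. It is non-empty, and expanding the trace gives
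\[ \E\tr H^p=d^{-p}\,|\mathcal W|. \]
Let $\nu$ be the uniform probability measure on $\mathcal W$. We take times and steps modulo $p$, so that $\nu$ is invariant under time shifts.

The same expansion computes probabilities under $\nu$. Given a set $\mathcal A$ of walks of length $T\leq p$, let
\[ H_{\mathcal A}=d^{-T}\sum_{(x_0,\sigma_1,\ldots,\sigma_T)\in\mathcal A}W_{\sigma_T}\cdots W_{\sigma_1}\ket{x_0}\langle x_0|. \]
Then, by \eqref{eq:jensen},
\begin{equation} \label{eq:insert}
\nu\left(\text{the first $T$ steps form a walk in }\mathcal A\right)=\frac{\E\tr(H^{p-T}H_{\mathcal A})}{\E\tr H^p}\leq\mu^{-T}\max_\xi\|H_{\mathcal A}\|_\infty .
\end{equation}

For $S\subset V$, let $Q_S^r$ be the coordinate projection on the configurations with $x^r\in S$.

\begin{lemma} \label{lem:escape}
For all signs, all $S\subset V$, all $1\leq r\leq k$ and all integers $a\geq0$,
\[ \|H^aQ_S^rH^a\|_\infty\leq\lambda^{2a}+\frac{|S|}n . \]
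\end{lemma}

\begin{proof}
For $f\in\C^\Omega$, set $\hat f(v)=\|Q^r_{\{v\}}f\|$, so that $\|\hat f\|=\|f\|$. We have $\widehat{W_sf}(sv)=\hat f(v)$, and hence $\widehat{Hf}\leq B\hat f$ pointwise by the triangle inequality. It follows that $\|H^af\|\leq\|B^a\hat f\|$.

If $f=Q_S^rf$, then $\hat f$ is supported on $S$. By the Cauchy--Schwarz inequality, its projection on the functions that are constant on each side has squared norm at most $\|f\|^2|S|/n$. Therefore $\|B^a\hat f\|^2\leq(\lambda^{2a}+|S|/n)\|f\|^2$. This bounds $\|H^aQ_S^r\|_\infty^2=\|H^aQ_S^rH^a\|_\infty$.
\end{proof}

For a walk in $\mathcal W$, call a time $t$ \emph{recurrent} if some vertex occupied at time $t$ is also occupied, by any particle, at a time whose distance from $t$ modulo $p$ exceeds $L$. The next bound does not depend on $p$ or $n$.

\begin{lemma} \label{lem:return}
If $\mu\geq e^\eps\lambda$, then for every time $t$,
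\[ \nu(t\text{ is recurrent})\leq\delta:=10\,k^2\eps^{-1}e^{-\eps L}. \]
\end{lemma}

\begin{proof}
Let $\ell$ be the smallest even integer with $\ell\geq L+\eps^{-1}\log p$. By \eqref{eq:size}, $\lambda^\ell\geq d^{-\ell/2}\geq1/n$. Fix $L<a\leq p/2$, and let $b$ be the largest even integer with $b\leq\min(a,\ell)$.

The operator $Q_v=\sum_rQ^r_{\{v\}}$ is the projection on the configurations that occupy $v$, and $\sum_vQ_v=kI$. Let $q_a$ be the probability under $\nu$ that $x_0$ and $x_a$ occupy a common vertex. A union bound gives
\[ q_a\,\E\tr H^p\leq\E\sum_{v\in V}\tr\left(H^{p-a}Q_vH^aQ_v\right). \]
For $y,z\geq0$, the function $a\mapsto y^az^{p-a}+y^{p-a}z^a$ is convex on $(0,p)$ and symmetric about $p/2$. It is thus non-increasing on $(0,p/2]$. In an orthonormal eigenbasis of $H$, with eigenvalues $h_i$, we get
\begin{align*}
\tr\left(H^{p-a}Q_vH^aQ_v\right)&\leq\frac12\sum_{i,j}|(Q_v)_{ij}|^2\left(|h_i|^a|h_j|^{p-a}+|h_i|^{p-a}|h_j|^a\right)\\
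&\leq\tr\left(H^{p-b}Q_vH^bQ_v\right)\\
&\leq\|Q_vH^bQ_v\|_\infty\tr\left(Q_vH^{p-b}\right),
\end{align*}
where we used that $b$ and $p-b$ are even. By Lemma \ref{lem:escape},
\[ \|Q_vH^bQ_v\|_\infty=\|H^{b/2}Q_vH^{b/2}\|_\infty\leq k\left(\lambda^b+1/n\right)\leq2k\lambda^b. \]
Summing over $v$ and applying \eqref{eq:jensen}, we obtain
\[ q_a\leq2k^2(\lambda/\mu)^b\leq2k^2\left(e^{-\eps(a-1)}+e^{-\eps\ell}\right). \]
By shift invariance, the probability that $t$ is recurrent is at most
\[ 2\sum_{L<a\leq p/2}q_a\leq4k^2\left(\frac{e^{-\eps L}}{1-e^{-\eps}}+\frac p2e^{-\eps\ell}\right)\leq4k^2\left(\frac2\eps+\frac12\right)e^{-\eps L}\leq\delta. \qedhere \]
\end{proof}

The absence of recurrent times has two deterministic consequences. The first is that
\begin{equation} \label{eq:local}
\begin{gathered}
\text{if the times $t-1$ and $t$ are not recurrent, then an edge used at step $t$}\\
\text{is used only at steps in $[t-L,t+L]$.}
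\end{gathered}
\end{equation}
Indeed, if step $t'$ uses that edge, then both times $t'-1$ and $t'$ lie in $[t-1-L,t+L]$. The second is a parity obstruction.

\begin{lemma} \label{lem:parity}
Consider a closed walk of length $p\geq8L$ in any multigraph, with vertices $(y_t)_{t\in\mathbb Z/p\mathbb Z}$. Suppose that, for each $t\in[1-L,L+1]$, the vertex $y_t$ is visited only at times in $[t-L,t+L]$. Then one of the steps $1,\ldots,L+1$ crosses an edge that the whole walk crosses an odd number of times.
\end{lemma}

\begin{proof}
Let $S=\{y_{1-L},\ldots,y_0\}$. Then $y_0\in S$ and $y_{L+1}\notin S$. So some edge between $S$ and its complement is crossed an odd number of times during the steps $1,\ldots,L+1$. We check that it is crossed at no other step.

Its endpoint in $S$ is visited only at times in $[1-2L,L]$. Its other endpoint is $y_t$ for some $t\in[1,L+1]$ and is not in $S$, so it is visited only at times in $[1,2L+1]$. Since $p>4L+1$, a time in the first interval and a time in the second can be adjacent modulo $p$ only if both lie in $[0,L+1]$.
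\end{proof}

\subsection{Proof of Theorem \ref{th:gap}} \hfill\vspace{0.1cm}

Here $k=2$. We first show that one particle cannot systematically erase the trail of the other. This would be false for $d=2$, where one particle can follow the other around a cycle.

\begin{lemma} \label{lem:odd}
For all $d\geq3$ and $m\geq1$ there is $M$ with the following property. In either model, if $G$ is connected and $n\geq M$, then from every configuration of two particles there is a walk of length at most $M$ with at least $m$ odd edges.
\end{lemma}

\begin{proof}
Suppose not. Then there are connected graphs $G_j$ of one of the two models, with sizes tending to infinity, and configurations $(u_j,v_j)$ from which every walk of length at most $j$ has fewer than $m$ odd edges. Pass to a subsequence along which, for all words $w,w'$ in the labels, each of the relations $wu_j=w'u_j$, $wu_j=w'v_j$ and $wv_j=w'v_j$ is eventually true or eventually false. This defines a limiting $d$-regular graph $G_\infty$, on which the labels act, with two marked vertices $u_*,v_*$. Every vertex can be reached from one of them, and the component of $u_*$ is infinite.

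Call a pair a \emph{state} if it can be reached from $(u_*,v_*)$. There are infinitely many states. As in the finite graphs, the two particles use distinct edges at each step. Every walk from $(u_*,v_*)$ has fewer than $m$ odd edges, and so every walk from any state has fewer than $2m$.

\emph{Step 1: $G_\infty$ is connected, and each vertex belongs to finitely many states.} Take a walk from $(u_*,v_*)$ to a state $(u,v)$. Its odd edges form a graph with fewer than $m$ edges. The vertices of odd degree in this graph are those that occur an odd number of times in the list $u_*,v_*,u,v$, and each component contains an even number of them. So either $\dist(u,v)\leq m$, or both $u$ and $v$ are within distance $m$ of $\{u_*,v_*\}$. The second case concerns finitely many states, and both claims follow.

Define the \emph{lines} of $G_\infty$ to be the components of the subgraph of colours $1$ and $2$ in model (D), and of colour $1$ in model (S). A line is a cycle or a doubly infinite path. Both particles travel along their lines if we alternate the labels $1$ and $2$ in model (D), or repeat the label $1$ in model (S). Let $s_*=3$ in model (D) and $s_*=2$ in model (S). No line contains an edge of colour $s_*$.

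\emph{Step 2: some line is finite.} Otherwise, travel along the lines until neither particle is at an endpoint of a previously used edge of colour $s_*$, then apply the label $s_*$, and repeat. Each round uses two new edges of colour $s_*$, which are never used again. This produces arbitrarily many odd edges.

Call a state \emph{split} if its two particles are on different lines.

\emph{Step 3: there are finitely many split states, and their lines are finite.} If one of the lines of a split state had at least $2m$ edges, travelling for $2m$ steps would produce $2m$ odd edges. So the two lines are cycles, of lengths $\ell_1$ and $\ell_2$ say. After $\operatorname{lcm}(\ell_1,\ell_2)$ steps along them we are back at the same state. The numbers of turns made by the two particles are coprime, so one of them is odd. This closed walk therefore has a non-empty set of odd edges, contained in the two lines.

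If there were infinitely many split states, Step 1 would let us choose $m$ of them, no two sharing a line. For each one in turn, go to it from $(u_*,v_*)$, perform the closed walk above, and return by the way we came. The resulting walk has at least $m$ odd edges, which is impossible.

\emph{Step 4: conclusion.} Let $\sim$ be the equivalence relation on vertices generated by $u\sim v$ for all states $(u,v)$. The labels permute the states, so they permute the classes. They do so transitively, because $G_\infty$ is connected. Now take a finite line together with all lines of split states. Their vertices form a finite set that is a union of classes. Hence all classes are finite, and there are infinitely many of them.

We can thus find a word of length $m$ that takes the class of $u_*$ through $m+1$ distinct classes. The two particles always lie in a common class, so the $2m$ edges used by this walk are distinct. They are all odd, which is a contradiction.
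\end{proof}

\begin{proof}[Proof of Theorem \ref{th:gap}]
We first obtain a constant $c$ that may depend on $d$. Define $\eps\in(0,1]$ by $e^{-2\eps}=\max(1-\gamma,\rho_3)$, so that $\lambda\leq e^{-2\eps}$. We may assume that $\mu\geq e^{-\eps}$, and then $\mu\geq e^\eps\lambda$. Set $m=\lceil128(1-e^{-2\eps})^{-2}\rceil$, let $M$ be given by Lemma \ref{lem:odd} for $2m$ odd edges, and set $\kappa=d^{-2M}/2$. Choose an even $L$ so large that the number $\delta$ of Lemma \ref{lem:return} satisfies $(2M+1)\delta\leq\kappa/4$, and set $T=2L+2M$. If $C$ is large enough, the hypothesis $C\leq p\leq n^{1/C}$ implies \eqref{eq:size}, $p\geq\max(16L,T)$ and $n\geq16T$. Also, $G$ is connected since $s_2(A)<1$.

Let $\mathcal A$ be the set of walks of length $T$ for which no edge used at a step in $J=[L+1,L+2M]$ is odd. Suppose that a walk in $\mathcal W$ has no recurrent time in $[L,L+2M]$. By \eqref{eq:local}, the edges it uses during $J$ are used only at steps in $[1,T]$, so its first $T$ steps form a walk in $\mathcal A$. Lemma \ref{lem:return} and \eqref{eq:insert} therefore give
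\begin{equation} \label{eq:A-lower}
1-\kappa/4\leq\mu^{-T}\max_\xi\|H_{\mathcal A}\|_\infty .
\end{equation}

We claim that, for any $x_0$, a walk with independent uniform labels lies outside $\mathcal A$ with probability at least $\kappa$. Condition on the first $L$ labels. By Lemma \ref{lem:odd}, some word $w$ of length at most $M$, applied from $x_L$, has at least $2m$ odd edges. If at least $m$ of these were used an even number of times in the first $L$ steps, let $w'=w$. Otherwise, let $w'$ be $w$ followed by the word that undoes it. With probability at least $d^{-2M}$, the next labels spell $w'$. At the end of $w'$ we then have $m$ edges that were used during $J$ and that have so far been used an odd number of times.

Let $S$ be the set of their endpoints, so that $|S|\leq2m$. From then on, each particle performs a random walk with transition matrix $B$. It is in $S$ after $t$ further steps with probability at most $|S|/n+\sqrt{|S|}\,\lambda^t$. The expected number of further uses of our $m$ edges is thus at most
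\[ 2\left(\frac{2mT}n+\frac{\sqrt{2m}}{1-\lambda}\right)\leq\frac m4+\frac m4 . \]
By Markov's inequality, with probability at least $1/2$ one of them is not used again, and hence is odd. This proves the claim.

By the claim, the absolute values of the entries of $H_{\mathcal A}$ sum to at most $1-\kappa$ in each column. They sum to at most $1$ in each row. Schur's test gives $\|H_{\mathcal A}\|_\infty\leq\sqrt{1-\kappa}\leq(1-\kappa/4)^2$. With \eqref{eq:A-lower}, we get $\mu^T\leq1-\kappa/4$. So we can take $c=\min(\eps,\kappa/(4T))$.

It remains to remove the dependence of $c$ on $d$. For all but finitely many $d$, Assumption \ref{a:degree} holds with $k=2$ and our $\eps$, which depends only on $\gamma$. For those $d$, Theorem \ref{th:sharp}, whose proof below does not use the present theorem, allows $c=\eps$. We take the minimum of the finitely many constants obtained.
\end{proof}

\subsection{Proof of Theorem \ref{th:sharp}} \hfill\vspace{0.1cm}

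From now on $L$ is given by \eqref{eq:L}, and $S$ denotes the set of $4kL$-cyclic vertices. For $2\leq r\leq k$, let $\Pi_r$ be the coordinate projection on
\[ \Omega_r=\left\{x\in\Omega:x^1\notin S,\ \dist(x^1,x^r)\leq4L\right\}. \]
The next lemma says that, in a tree, two particles stay close at a rate of at most $\rho_d$ per step.

\begin{lemma} \label{lem:tree}
For all signs and all integers $0\leq a\leq(k-1)L$, we have $\|\Pi_rH^a\Pi_r\|_\infty\leq\rho_d^a$.
\end{lemma}

\begin{proof}
Let $H_+$ be the matrix $H$ with all signs equal to $1$. It is a symmetric transition matrix, and $H_+^a$ dominates $H^a$ entrywise in absolute value. Set $q=\sqrt{d-1}$ and $\varphi(x)=q^{-\dist(x^1,x^r)/2}$.

Start from $x\in\Omega_r$. During $a$ steps, the particles $1$ and $r$, and all shortest paths between them, stay within distance $4L+3a\leq4kL$ of $x^1$. Their distance can therefore be computed in a tree. At each step, one label $s'$ moves particle $1$ towards particle $r$, and one label $s''$ moves particle $r$ towards particle $1$. Every other label increases the distance by $2$. If $s'\neq s''$, each of these two labels preserves the distance. If $s'=s''$, that label decreases it by at most $2$. On average over the label, $\varphi$ is thus multiplied by at most
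\[ \frac1d\max\left(2+\frac{d-2}q,\ q+\frac{d-1}q\right)=\frac{2q}d=\rho_d, \]
where we used $2\leq q+1/q$. Hence $H_+^a\varphi\leq\rho_d^a\varphi$ on $\Omega_r$. Schur's test with the weight $\varphi$ gives $\|\Pi_rH_+^a\Pi_r\|_\infty\leq\rho_d^a$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sharp}]
Suppose for contradiction that $\mu>e^\eps\lambda$. Since $y\leq e^{y/2}$ for all $y$, the choice \eqref{eq:L} gives
\begin{equation} \label{eq:small}
k^3L\,\eps^{-1}e^{-\eps L}\leq k^3\eps^{-2}e^{-\eps L/2}\leq k^3\eps^{-2}\left(\frac\eps{2k}\right)^7\leq\frac1{128}.
\end{equation}
Let $\mathcal G$ be the event that no time in $[1-L,kL+1]$ is recurrent. This interval has at most $3kL$ elements, so Lemma \ref{lem:return} and \eqref{eq:small} give
\[ \nu(\mathcal G)\geq1-3kL\delta\geq1-\frac{30}{128}>\frac34 . \]
We show in each case that $\nu(\mathcal G)<1/2$.

\smallskip
\emph{Case $k=1$.} A walk in $\mathcal W$ has no odd edge, so $\mathcal G$ is empty by Lemma \ref{lem:parity}.

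\smallskip
\emph{Case of Assumption \ref{a:degree}.} Consider the multigraph whose vertices are the $k$-element subsets of $V$ and whose edges are the sets of $k$ edges of $G$ of one colour. Such a set joins the set of its tails to the set of its heads. A walk in $\mathcal G$ defines a closed walk in this multigraph, to which Lemma \ref{lem:parity} applies. So there is a step $t\in[1,L+1]$ whose set $F$ of $k$ edges is the set of edges of an odd number of steps.

Each edge of $F$ is used an even number of times, so it is used at another step. That step has the same colour as step $t$, and it lies in $[t-L,t+L]$ by \eqref{eq:local}. If only one other step in this interval had that colour, it would use all of $F$. Then $F$ would occur at exactly two steps, which it does not. Hence at least two other steps in $[t-L,t+L]$ have the colour of step $t$.

There are at most $(L+1)\binom{2L}2\leq3L^3$ possibilities for these three steps. There are at most $4d$ triples of labels with a common colour. The probability that three given steps have given labels $s,s',s''$ is of the form
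\[ d^{-3}\,\frac{\E\tr\left(W_sH^aW_{s'}H^{a'}W_{s''}H^{a''}\right)}{\E\tr H^p},\qquad a+a'+a''=p-3. \]
By H\"older's inequality for Schatten norms, the trace in the numerator is at most $\tr|H|^{p-3}$ in absolute value. By \eqref{eq:jensen}, the probability is at most $(d\mu)^{-3}\leq d^{-3/2}$. Therefore
\[ \nu(\mathcal G)\leq\frac{12L^3}{\sqrt d}\leq\frac{12}{27}<\frac12 . \]

\smallskip
\emph{Case of Assumption \ref{a:cycles}, with $k\geq2$.} Take a walk in $\mathcal G$ and $t\in\mathcal T=\{0,L,\ldots,(k-1)L\}$. Apply Lemma \ref{lem:parity} to the path of particle $1$, with time shifted by $t$. At some step $u\in[t+1,t+L+1]$, this particle crosses an edge that it crosses an odd number of times in total. Some particle $r\neq1$ must then cross that edge too. So $x_{u'}^r=x_u^1$ for some time $u'$, and $|u'-u|\leq L$ because $u$ is not recurrent. It follows that
\[ \dist(x_t^1,x_t^r)\leq|u-t|+|u'-t|\leq3L+2\leq4L. \]
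There are $k$ times in $\mathcal T$ and $k-1$ possible values of $r$, so two times $t<t'$ give the same $r$. Thus, on $\mathcal G$, either $x_t^1\in S$ for some $t\in\mathcal T$, or $x_t,x_{t'}\in\Omega_r$ for some $r$ and some $t<t'$ in $\mathcal T$.

Since $|S|/n\leq d^{-L/2}\leq\lambda^L$, Lemma \ref{lem:escape} and \eqref{eq:jensen} give
\[ \nu(x_t^1\in S)=\frac{\E\tr\left(H^{L/2}Q_S^1H^{L/2}\,H^{p-L}\right)}{\E\tr H^p}\leq2(\lambda/\mu)^L\leq2e^{-\eps L}. \]
With $a=t'-t\geq L$, Lemma \ref{lem:tree} and \eqref{eq:insert} give
\[ \nu\left(x_t,x_{t'}\in\Omega_r\right)\leq(\rho_d/\mu)^a\leq e^{-\eps L}. \]
Hence $\nu(\mathcal G)\leq(2k+k^3)e^{-\eps L}\leq3/128$ by \eqref{eq:small}.
\end{proof}

\section{Consequences for quantum channels} \label{sec:application}

\subsection{From classical to quantum expanders} \hfill\vspace{0.1cm}

The matrices $U_s$ are real, so $M_\Phi=\frac1d\sum_sU_s\otimes U_s$. On the span of the vectors $\ket i\otimes\ket i$, the signs cancel and $M_\Phi$ acts as $A$. On the orthogonal complement, it acts as $Y_2$. For all signs, we therefore have
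\begin{equation} \label{eq:split}
s_2(\Phi)=\max\left(s_2(A),\|Y_2\|_\infty\right).
\end{equation}

\begin{theorem} \label{th:channel}
Let $d\geq3$, let $\pi_1,\ldots,\pi_d$ be permutations of $[n]$, and let $\Phi$ be the random channel \eqref{eq:Phi} of model {\rm(D)} or {\rm(S)}.
\begin{enumerate}
\item[(i)] For every $\gamma\in(0,1)$ there is $c_\gamma>0$, depending only on $\gamma$, such that if $s_2(A)\leq1-\gamma$ and $n\geq n_0(d,\gamma)$, then
\[ \mathbb P\left(s_2(\Phi)\leq1-c_\gamma\right)\geq1-\frac1n . \]
\item[(ii)] For every $\eps\in(0,1]$ there is $C_\eps$ such that, if $n\geq16$, if $\log n\geq C_\eps\log d\,\log\log n$, and if Assumption \ref{a:degree} or Assumption \ref{a:cycles} holds with $k=2$, then
\[ \mathbb P\left(s_2(\Phi)\leq e^{2\eps}\max\left(s_2(A),\frac{2\sqrt{d-1}}d\right)\right)\geq1-\frac1n . \]
\end{enumerate}
\end{theorem}

\begin{proof}
By Markov's inequality,
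\begin{equation} \label{eq:markov}
\E\|Y_2\|_p^p\leq n^2\theta^p\quad\Longrightarrow\quad\mathbb P\left(\|Y_2\|_\infty>n^{3/p}\theta\right)\leq\frac1n .
\end{equation}
For (i), take $c$ from Theorem \ref{th:gap}, $\theta=e^{-c}$, and the smallest even $p\geq6c^{-1}\log n$. This $p$ is admissible for large $n$, and $n^{3/p}\theta\leq e^{-c/2}$. By \eqref{eq:split}, we can take $c_\gamma=\min(\gamma,1-e^{-c/2})$.

For (ii), take $\theta=e^\eps\lambda$ and the smallest even $p\geq\max(16L,3\eps^{-1}\log n)$. Condition \eqref{eq:size} holds if $C_\eps$ is large enough, so Theorem \ref{th:sharp} applies. Since $n^{3/p}\theta\leq e^{2\eps}\lambda$, we conclude by \eqref{eq:split}.
\end{proof}

For fixed $d$, the Alon--Boppana bound gives $\lambda=s_2(A)+o(1)$, so (ii) is the second statement of the introduction. By Example \ref{ex:ramanujan}, for every fixed $d\geq3$ and every sequence of permutations with $n\to\infty$,
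\[ s_2(A)\to\rho_d\quad\Longrightarrow\quad s_2(\Phi)\to\rho_d\ \text{ in probability}. \]
Up to a constant factor, neither assumption is needed. Indeed, take $\eps=1$, so that $L=20$. Assumption \ref{a:degree} holds for $d\geq60^6$, and for smaller $d$ we trivially have $s_2(\Phi)\leq1\leq60^3\lambda$. So every graph with $s_2(A)=O(1/\sqrt d)$ yields a channel with $s_2(\Phi)=O(1/\sqrt d)$, throughout the range $3\leq d\leq n^{1/(C_1\log\log n)}$. For large $n$, this range contains all the degrees $3\leq d<(\log n)^{12}$ that are not covered by \cite{LY}.

For graphs of small degree with many short cycles, the sharp bound can be recovered by enlarging the dimension by a constant factor.

\begin{theorem} \label{th:qubits}
For all $d\geq3$ and $\eps\in(0,1]$ there are integers $q,n_0$ with the following property. In either model, for $n\geq n_0$ and any $\pi_1,\ldots,\pi_d$, there are permutations $\tilde\pi_s$ of $[n]\times\{-1,1\}^q$, acting as $\pi_s$ on the first coordinate, and signs for them, whose channel $\tilde\Phi$ satisfies $s_2(\tilde\Phi)\leq e^{3\eps}\max(s_2(A),\rho_d)$.
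\end{theorem}

\begin{proof}
A choice of signs defines permutations $(i,z)\mapsto(\pi_s(i),\xi_{s,i}z)$ of $[n]\times\{-1,1\}$. In model (S), we use this formula for $s\leq d/2$ and take inverses for the other labels. The new graph is a $2$-lift of $G$, and the new transition matrix is unitarily equivalent to $A\oplus Y_1$. Perform this operation $q$ times, with fresh random signs. Apply Theorem \ref{th:sharp} with $k=1$ and $\eps/(2q)$, followed by Markov's inequality. For large $n$, each lift multiplies $\lambda$ by at most $e^{\eps/q}$ with probability at least $1-1/n$. So $\lambda$ is multiplied in total by at most $e^\eps$, with probability at least $1-q/n$.

Let $L$ be given by \eqref{eq:L} for $k=2$ and $\eps$, and set $D=16L+1$. If a vertex is $8L$-cyclic, then some non-backtracking word of length $D$, applied from it, visits a vertex twice. Fix such a word and a vertex of the final graph, and follow the projections of the resulting path through the successive lifts. The number of distinct vertices on the path cannot decrease from one lift to the next. If the path visits a vertex twice, its first repetition closes a cycle whose edges are each crossed once. With conditional probability $1/2$, the product of the signs on this cycle is $-1$, and the number of distinct vertices then increases in the next lift.

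The final path thus has a repetition with probability at most $\mathbb P(\operatorname{Bin}(q,1/2)<D)$. Choose $q$ so large that $2d^D$ times this probability is at most $d^{-L/2}/2$. The expected number of $8L$-cyclic vertices of the final graph is then at most $d^{-L/2}2^qn/2$. So this graph satisfies Assumption \ref{a:cycles} with probability at least $1/2$. For large $n$, some lift has both properties, and we apply Theorem \ref{th:channel}(ii) to it.
\end{proof}

\subsection{Deterministic constructions} \hfill\vspace{0.1cm}

Our estimates only involve moments of order $O(\log n)$. They can therefore be derandomized with small-bias sample spaces, as was done for $2$-lifts in \cite{BL,MOP}.

\begin{theorem} \label{th:explicit}
Fix $d\geq3$, $\gamma\in(0,1)$ and $\eps\in(0,1]$. There are deterministic algorithms, running in time polynomial in $n$ with an exponent depending on these parameters, for the following tasks.
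\begin{enumerate}
\item[(i)] Given permutations that satisfy the hypotheses of either part of Theorem \ref{th:channel}, find signs for which $s_2(\Phi)$ obeys the bound stated there.
\item[(ii)] Given any $n\geq n_0(d,\eps)$, output signed permutation matrices $U_1,\ldots,U_d\in\mathcal M_n(\C)$ whose channel satisfies
\[ s_2(\Phi)\leq(1+\eps)\frac{2\sqrt{d-1}}d . \]
If $d$ is even, $\Phi$ can be required to be self-adjoint.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $p=O(\log n)$ and $\theta$ be as in the proof of Theorem \ref{th:channel}. In both parts $\theta\geq1/d$. Let $h=O(\log n)$ be the smallest integer with $2^h\geq nd^{p+1}$. We use a construction of Alon, Goldreich, H{\aa}stad and Peralta \cite{AGHP}. Number the edges of $G$ as $0,1,2,\ldots$, and identify the field $\mathbb F_{2^h}$ with $\mathbb F_2^h$. For a seed $(y,z)\in\mathbb F_{2^h}\times\mathbb F_2^h$, give edge $j$ the sign $(-1)^{\langle y^j,z\rangle}$.

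For a non-empty set $J$ of edges, the product of the signs in $J$ has average over the seeds equal to
\[ \mathbb P_y\Big(\sum_{j\in J}y^j=0\Big)\leq nd\,2^{-h}\leq d^{-p}. \]
In the trace expansion, walks with no odd edge contribute exactly as before. The others have their weight multiplied by at most $d^{-p}$. So the average of $\|Y_2\|_p^p$ over the seeds is at most $n^2\theta^p+n^2d^{-p}\leq n^3\theta^p$.

There are $n^{O(1)}$ seeds. For each of them, the integer $d^p\|Y_2\|_p^p$ can be computed exactly in polynomial time. A seed that minimizes it gives $\|Y_2\|_\infty\leq n^{3/p}\theta$, which is the bound used in \eqref{eq:markov}.

(ii) For every $n$ and $d\geq3$ there is a $d$-regular bipartite multigraph with $n$ vertices on each side whose non-trivial adjacency eigenvalues are at most $2\sqrt{d-1}$ in absolute value \cite{MSS}. Cohen \cite{Coh} showed that one can be found in deterministic polynomial time. Splitting it into perfect matchings gives permutations in model (D) with $s_2(A)\leq\rho_d$. By Example \ref{ex:ramanujan}, they satisfy Assumption \ref{a:cycles} with $k=2$ and $\eps/5$, for large $n$. Part (i) then gives $s_2(\Phi)\leq e^{2\eps/5}\rho_d$.

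For even $d$, any fixed $\eta>0$ and all large $n$, Alon \cite{Alo} constructs in deterministic polynomial time an undirected $d$-regular graph on exactly $n$ vertices with $s_2(A)\leq\rho_d+\eta$. Split it into $2$-factors by Petersen's theorem and orient their cycles. This gives permutations in model (S). For $\eta$ small enough, Example \ref{ex:ramanujan} and part (i) give $s_2(\Phi)\leq e^{3\eps/5}\rho_d$. Finally, $e^{3\eps/5}\leq1+\eps$.
\end{proof}

The seed has $O(\log n)$ bits, and each sign can be computed from it in time polynomial in $\log n$. So if the permutations and their inverses have circuits of polylogarithmic size, the unitaries found in part (i) do too.

\subsection{Tensor powers} \hfill\vspace{0.1cm}

Channels whose Kraus operators are tensor powers were introduced in \cite{HH}, and \cite{LY} lists them as a direction for further work. Let $A_t$ be the matrix \eqref{eq:A} for the action of the $\pi_s$ on $t$-tuples of distinct points. Let $\Theta_t$ be the orthogonal projection on the vectors of $(\C^n)^{\otimes2t}$ that are fixed by $U^{\otimes2t}$ for every signed permutation matrix $U$. The next result turns classical tensor product expanders into tensor product expanders for the group of signed permutations. For $t\geq2$, this differs from the corresponding notion for the full unitary group.

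\begin{theorem} \label{th:tensor}
Fix $d\geq3$, $t\geq1$ and $\eps\in(0,1]$. Suppose that Assumption \ref{a:degree} or Assumption \ref{a:cycles} holds for each $2\leq k\leq2t$. If $n\geq n_0(d,t,\eps)$, then in either model, with probability at least $1-1/n$,
\[ \Big\|\frac1d\sum_{s=1}^dU_s^{\otimes2t}-\Theta_t\Big\|_\infty\leq\max\left(s_2(A_t),e^{2\eps}\lambda\right). \]
\end{theorem}

\begin{proof}
Sort the basis vectors of $(\C^n)^{\otimes2t}$ by the partition of $[2t]$ that records which indices are equal. Each partition gives an invariant subspace. Consider one with $j$ blocks, $k$ of which have odd size.

If $k=0$, then $j\leq t$ and the signs cancel. On this subspace the average acts as $A_j$, and $\Theta_t$ projects on the constants. Moreover $s_2(A_j)\leq s_2(A_t)$, because functions of the first $j$ coordinates form an invariant subspace for $A_t$.

If $k\geq1$, then $\Theta_t$ vanishes on the subspace. The average acts there as a matrix $Z$ that moves $j$ particles, only $k$ of which collect signs. Forgetting the other particles sends each non-zero term in the expansion of $\E\|Z\|_p^p$ to an equal term in that of $\E\|Y_k\|_p^p$. This map is at most $n^{j-k}$-to-one. Take the smallest even $p\geq(2t+2)\eps^{-1}\log n$. Theorem \ref{th:sharp} gives $\E\|Z\|_p^p\leq n^{2t}(e^\eps\lambda)^p$, and so $\mathbb P(\|Z\|_\infty>e^{2\eps}\lambda)\leq n^{-2}$. A union bound over the partitions completes the proof.
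\end{proof}

\section{Summary and open questions} \label{sec:conclusion}

Any large classical expander of fixed degree $d\geq3$ is the diagonal part of a quantum expander of the same degree, whose Kraus operators are multiples of signed permutation matrices. If the degree is large or short cycles are rare, the two have almost the same second singular value. Three questions are not settled by our arguments.

The first is whether $s_2(\Phi)=s_2(A)+o(1)$ holds for all permutations in every fixed degree, without the extra qubits of Theorem \ref{th:qubits}. Lemma \ref{lem:return} holds for every graph. What is missing is a sharp bound on the walks in which two nearby particles use short cycles to cancel each other's signs.

The second concerns the constant $c_\gamma$ of Theorem \ref{th:channel}(i). It is not explicit, because Lemma \ref{lem:odd} is proved by compactness. Short of answering the first question, one may ask whether $c_\gamma$ can be taken proportional to $\gamma$.

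The third is whether Theorem \ref{th:explicit}(ii) can be made exact or faster. It loses a factor $1+\eps$, and its running time is polynomial in $n$ rather than in $\log n$. It therefore answers the questions of \cite{Jai} on all degrees and all dimensions only in this approximate sense.

\end{document}
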